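\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\para}[1]{\smallskip\noindent\textbf{#1.}\ }
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Env}{\mathsf{Env}}
\newcommand{\Crit}{\mathsf{Crit}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Tests}{\mathsf{Tests}}
\newcommand{\Up}{\mathsf{Up}}
\newcommand{\Lo}{\mathsf{Lo}}
\newcommand{\opn}{\mathsf{open}}
\newcommand{\cls}{\mathsf{close}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

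\title{On Monotone Timed Languages: A Preservation Theorem and a Lossless Reduction to Untimed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many real-time requirements are monotone: finishing earlier never hurts, or waiting longer never does. We prove a Lyndon-type preservation theorem for such requirements over finite timed words. If the language of a nondeterministic timed automaton is closed under shortening delays, then it is accepted, up to a null set, by a timed automaton with upper-bound guards only. The equality is exact when the language is topologically open or closed.
The theorem rests on a lossless form of untiming. For a finite set $G$ of guards that all point the same way, the worst-case traces of \emph{any} timed automaton, written with two Boolean features per guard, form a regular language. Every timed automaton therefore has a computable least over-approximation by an automaton with guards from $G$. This fails for every finite $G$ containing an upper and a lower bound with positive constants.
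Given the direction and a bound $K$ on the integer constants, learning automata with one-sided guards reduces to learning finite automata, from characteristic samples or from queries. The number of traces needed is polynomial in $K$ and in the size of a canonical finite automaton. The class so learned allows any number of clocks, and contains languages defined by no deterministic timed automaton and no \textsf{MITL} formula.
\end{abstract}

\section{Introduction}\label{sec:intro}

Specification mining turns labelled traces of a real-time system into a formal requirement. Ho, Krishna and Madnani~\cite{HKM26} recently showed how to hand most of this work to an untimed learner. If a timed automaton distinguishes two traces with the same letters, then the traces have a \emph{pivot}: a pair of positions whose distance compares differently with some constant in the two traces. Each pivot yields a feature in \textsf{MITPPL}, the extension of \textsf{MITL} with past and Pnueli modalities. Once enough features have been added to the alphabet, the delays can be erased.

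That guarantee concerns one finite sample at a time. The features depend on the sample, and need not describe the language from which it was drawn. This leaves three questions. If guards of a given kind separate every finite sample of a timed regular language, do they define the language? Is there a \emph{fixed} untiming under which learning the untimed language amounts to learning the timed one? And if only positive traces are available, as in the envelope-based approach proposed in the conclusion of~\cite{HKM26}, does the system have a tightest specification for the learner to aim at?

\begin{example}\label{ex:intro}
Consider the traces
\begin{align*}
\omega^+&=(0,a)(1.5,a)(0.5,b),\\
\omega^-&=(0,a)(0.4,a)(1.4,b).
\end{align*}
The pivot at positions $(1,2)$ suggests a minimum separation of one time unit. The pivot at positions $(2,3)$ suggests a deadline of one time unit. A learner that expects deadlines will use the second. Suppose that no finite sample ever refutes this expectation. It is not clear that a single automaton with deadlines alone describes the system, since longer and denser traces may call for more and more deadlines to be pending at once.
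\end{example}

\para{Directed pivots}
We answer all three questions for \emph{one-sided} guards, which are all upper bounds or all lower bounds. Requirements of this kind are common. The scheduling example of~\cite{HKM26} is a deadline, and all guards of the train-gate controller studied there are lower bounds. Recording the direction of each pivot orders the traces from better to worse, and a monotone language is determined by its worst members, which we call \emph{critical}.

\para{From finite samples to whole languages}
Our main observation is that the critical traces of an arbitrary timed automaton are simple. They may have any number of events per time unit, but only boundedly many of their essential timing constraints overlap at any point. To see this, we regard `one time unit later' as a map of the real line. A run depends on this map at boundedly many points per time unit. Between those points we push the map as far as possible in the bad direction, and then choose a new time scale in which it is again the unit shift. With bounded overlap, a finite automaton can match the two ends of each constraint, and the problem becomes an untimed one.

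\para{Contributions}
All results concern finite timed words.
\begin{enumerate}[leftmargin=*]
\item \textbf{Lossless untiming (Theorem~\ref{thm:main}).}
For a finite one-sided set $G$ of guards, the codes of the critical traces of any timed automaton form an effectively regular language. Decoding it gives the least over-approximation by an automaton with guards from $G$. Hence one-sided guards that suffice on every finite sample suffice on the whole language (Corollary~\ref{cor:samples}).
\item \textbf{A preservation theorem (Theorem~\ref{thm:lyndon}).}
A timed regular language closed under shortening delays needs only upper-bound guards, and one closed under lengthening needs only lower-bound guards. This holds exactly for open and for closed languages, and up to a null set in general. Some such qualification is necessary (Example~\ref{ex:boundary}).
\item \textbf{The boundary (Section~\ref{sec:limits}).}
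Least over-approximations exist for all timed automata if and only if the finite set $G$ is one-sided. One-sided automata can accept languages whose complements are not timed regular. The analogous preservation statement inside \textsf{MITPPL} is false.
\item \textbf{Exact learning (Theorem~\ref{thm:learn}).}
Given the direction and a bound $K$ on the integer constants, standard passive and active learners for finite automata identify every one-sided timed automaton language. They need a number of traces polynomial in $K$ and in the size of the minimal automaton of critical codes.
\end{enumerate}

\para{Outline}
Section~\ref{sec:example} shows why lower bounds cannot simply be deleted, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:framework} gives the construction in four phases. Section~\ref{sec:theory} derives the main theorems and their limits, and Section~\ref{sec:learning} applies them to learning. Related work and open questions follow in Sections~\ref{sec:related} and~\ref{sec:conclusion}.

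\section{Motivating Example}\label{sec:example}

\para{Setup}
A batch of $r$ jobs is released by events $a$ and completed by one event $b$. Job $i$ has relative deadline $r+1-i$. Let $L_r$ consist of the traces with letters $a^rb$ and timestamps $\tau_1,\dots,\tau_{r+1}$ such that
\[
\tau_{r+1}-\tau_i\le r+1-i\qquad(1\le i\le r).
\]
This language is closed under shortening delays. A deterministic automaton with one clock $x$ accepts it by remembering the most urgent job $i$ and the time since its release. When job $j$ arrives, it switches to $j$ and resets $x$ if $x<j-i$, and keeps $i$ if $x\ge j-i$.

\para{Lower bounds do real work}
If the tests $x\ge j-i$ are deleted, the automaton may check the first deadline only. In fact, every automaton for $L_r$ with upper-bound guards alone has at least $r$ clocks. Given such an automaton, choose $0<\eta<1/(r+1)$ so that none of its constants lies in $(n,n+(r+1)\eta]$ for an integer $n$. It accepts the trace with $\tau_i=i+i\eta$ for $i\le r$ and $\tau_{r+1}=r+1$. With fewer than $r$ clocks, there is an $i\le r$ such that no clock measures the time since position $i$ when $b$ is read. Move event $i$ to time $i-\eta$. Its distances from earlier events decrease, and its distances to later $a$'s meet no constant. The same run accepts, although job $i$ now misses its deadline.

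\para{What our framework does}
The example rules out a construction that only edits guards. Ours works with traces instead. For $r=2$ and the guards ${\le}1$ and ${\le}2$, the trace $\omega^+$ of Example~\ref{ex:intro} is a worst member of $L_2$: every member meets all the bounds that $\omega^+$ meets. We mark where its maximal intervals of duration at most $1$, and at most $2$, begin and end:
\[
\{a,\opn_{\le2}\}\ \{a,\opn_{\le1}\}\ \{b,\cls_{\le1},\cls_{\le2}\}.
\]
Reading $\opn$ as a reset and $\cls$ as a test gives a two-clock automaton for $L_2$. In general there are infinitely many such marked words, and the task is to show that they form a regular language.

\section{Preliminaries}\label{sec:prelim}

\para{Timed words}
A \emph{timed word}, or \emph{trace}, over a finite alphabet $\Sigma$ is a sequence $\omega=(d_1,\sigma_1)\cdots(d_\ell,\sigma_\ell)$ with $\ell\ge1$ and delays $d_i\ge0$. Time is measured from the first event, so $d_1=0$. An initial delay can be recorded by adding a start letter. We write $\mu(\omega)=\sigma_1\cdots\sigma_\ell$, $\tau_i=d_1+\dots+d_i$ and $\Delta_{i,j}=\Delta_{i,j}(\omega)=\tau_j-\tau_i$. We sometimes give a trace by its timestamps, up to translation.

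The traces with a given untimed projection form an orthant $\R_{\ge0}^{\ell-1}$. Linear combinations, topology and null sets refer to these orthants. A language is \emph{closed under shortening} if decreasing any delays of a member gives a member. \emph{Closure under lengthening} is defined dually.

\para{Guards and automata}
A \emph{guard} is a condition ${\bowtie}\,c$, where $c\ge0$ is rational. It is \emph{upper} if ${\bowtie}\in\{<,\le\}$ and \emph{lower} if ${\bowtie}\in\{\ge,>\}$. We exclude the trivial guards ${<}0$ and ${\ge}0$, and write $\neg g$ for the complement of $g$. A \emph{vocabulary} is a finite set of guards. It is \emph{one-sided} if its guards with positive constants are all upper or all lower. The vocabularies $\Up_K$ and $\Lo_K$ consist of all upper, respectively lower, guards with constants in $\{0,\dots,K\}$. The sets $\Up_\infty$ and $\Lo_\infty$ allow all natural constants.

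Timed automata~\cite{AD94} are nondeterministic. A transition reads a letter, tests a conjunction of guards on individual clocks, and then resets some clocks. All clocks count as reset at the first event. Silent transitions are allowed only where we say so. A language is \emph{timed regular} if some timed automaton accepts it. A \emph{$G$-automaton} has all its guards in $G$ and no silent transitions. An automaton \emph{separates} $X$ from $Y$ if it accepts all of $X$ and none of $Y$.

Without silent transitions, every clock value that is tested is some $\Delta_{i,j}$. An automaton therefore treats two traces alike if they have the same letters and each $\Delta_{i,j}$ compares alike with its constants. We use two classical facts. First, $\mu(L(\A))$ is effectively regular, even if $\A$ has silent transitions~\cite{AD94,BPDG98}. Second, the word languages definable in monadic second-order logic (MSO) are effectively the regular ones.

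\para{Untimed learners}
Let $R$ be a regular language over $\Gamma$ whose minimal DFA has $n$ states.
\begin{itemize}[leftmargin=*]
\item The algorithm $L^*$~\cite{Ang87} learns $R$ with membership queries and at most $n$ equivalence queries. Its time is polynomial in $n$, $|\Gamma|$ and the length of the longest counterexample.
\item The polynomial-time algorithm RPNI~\cite{OG92} returns a DFA for $R$ on every correctly labelled sample that contains a certain \emph{characteristic sample}. The latter has $O(n^2|\Gamma|)$ words of length $O(n)$. Each of its negative words is a prefix of one of its positive words followed by a suffix of one.
\end{itemize}

\section{The Untiming Framework}\label{sec:framework}

We first define the order on traces and the features. The four phases then bound the overlap of the worst traces, encode the traces of bounded overlap, select the critical codes, and decode them into a timed automaton.

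\begin{definition}[Directed Pivot]
Let $G$ be a set of guards and let $\mu(\omega)=\mu(\nu)$. A \emph{$G$-pivot} for $(\omega,\nu)$ consists of positions $i<j$ and a guard $g\in G$ that is satisfied by $\Delta_{i,j}(\omega)$ but not by $\Delta_{i,j}(\nu)$. We write $\nu\preceq_G\omega$ if $\mu(\omega)=\mu(\nu)$ and there is no such pivot.
\end{definition}

Thus $\nu\preceq_G\omega$ says that $\nu$ is at least as good as $\omega$. This is a preorder, whose strict part we denote by $\prec_G$. We drop the subscript when $G$ is clear.

\begin{definition}[Envelope and Critical Traces]
The \emph{envelope} of a timed language $L$ is
\[
\Env_G(L)=\{\nu\mid \nu\preceq_G\omega\text{ for some }\omega\in L\}.
\]
We call $L$ \emph{$G$-closed} if $L=\Env_G(L)$. A trace $\omega\in L$ is \emph{critical} if no $\nu\in L$ satisfies $\omega\prec_G\nu$.
\end{definition}

\begin{lemma}[Finite Samples]\label{lem:finite}
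The language of a $G$-automaton is $G$-closed. Some $G$-automaton separates $L$ from a finite set $\Omega^-$ if and only if $\Env_G(L)\cap\Omega^-=\emptyset$. In particular, $\Env_G(L)$ is the intersection of all $G$-automaton languages that contain $L$.
\end{lemma}
\begin{proof}
If $\nu\preceq\omega$, a run of a $G$-automaton on $\omega$ is also a run on $\nu$. Conversely, for a fixed $\nu$ the set $\{\omega\mid\nu\not\preceq\omega\}$ is accepted by a $G$-automaton. It checks that the letters differ from $\mu(\nu)$, or guesses a pivot and tests it. Take the product of these automata over $\nu\in\Omega^-$.
\end{proof}

For the rest of this section $G$ is a vocabulary. Each orthant then has finitely many classes of $\preceq$, so every member of a language lies below a critical member.

\para{Window features}
A pair of positions $(i,j)$ with $i<j$ \emph{satisfies} $g$ if $\Delta_{i,j}$ does. We order pairs by inclusion of intervals. The \emph{$g$-windows} of a trace are the maximal pairs satisfying $g$ if $g$ is upper, and the minimal ones if $g$ is lower. Hence, when $\mu(\nu)=\mu(\omega)$, we have $\nu\preceq\omega$ exactly if, for each $g\in G$, every $g$-window of $\omega$ satisfies $g$ in $\nu$.

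A \emph{marked word} is a word over $\Sigma$ whose positions also carry Boolean features $\opn_g$ and $\cls_g$ for $g\in G$. It is \emph{well formed} if, for each $g$, the two features occur equally often and the $r$th $\opn_g$ strictly precedes the $r$th $\cls_g$. These two positions form the $r$th \emph{$g$-marked pair}. A pair $(i,j)$ \emph{crosses} position $x$ if $i\le x<j$. The \emph{overlap} of a well-formed word is the largest number of $g$-marked pairs that cross one position, for any one $g$.

\begin{definition}[Code and Width]
The \emph{code} of $\omega$ is $\mu(\omega)$ with $\opn_g$ and $\cls_g$ placed at the left and right ends of the $g$-windows, for each $g\in G$. The \emph{width} of $\omega$ is the overlap of its code for the larger vocabulary $G^\pm=G\cup\{\neg g\mid g\in G\}$. We write $\Crit_G(L)$ for the set of codes of the critical traces of $L$.
\end{definition}

No $g$-window contains another, so the marked pairs of a code are exactly the windows. Two traces have the same code if and only if each is below the other, and they then have the same width.

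\subsection{Phase 1: Warping}

\begin{lemma}[Warping]\label{lem:warp}
Let $G$ be one-sided, and let $\A$ be a timed automaton with $k$ clocks, possibly with silent transitions. Suppose that the constants of $\A$ and $G$ lie in $\{0,\dots,K\}$, where $K\ge1$, and put
\[
m=2(K+1)(kK+1).
\]
For every $\omega\in L(\A)$ there is an $\omega^*\in L(\A)$ of width at most $m$ such that $\omega\preceq\omega^*$.
\end{lemma}

\begin{proof}
\emph{Pins.} Fix an accepting run on $\omega$. For each clock and each interval $[n,n+1)$, $n\in\Z$, in which the clock is reset, take the last time at which this happens. Let $P$ be the set of these times. The \emph{pins} are the integers and the points $s+c$ with $s\in P$ and $c\in\{0,\dots,K-1\}$. Each interval $[n,n+1)$ contains at most $kK+1$ pins. A \emph{cell} is a pin or an open interval between consecutive pins, so $[n,n+1)$ consists of at most $2(kK+1)$ cells.

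\emph{Changing the unit shift.} Let $F$ be any increasing bijection of $\R$ with $F(p)=p+1$ for every pin $p$. It maps $[n,n+1)$ onto $[n+1,n+2)$. Define
\[
h(t)=n+F^{-n}(t)\qquad\text{for }t\in[n,n+1).
\]
Then $h$ is an increasing bijection that fixes the integers, and $h(F(t))=h(t)+1$. For every natural number $c$ we get $h(s)+c=h(F^c(s))$, and therefore
\begin{equation}\label{eq:sign}
\sgn\bigl(h(t)-h(s)-c\bigr)=\sgn\bigl(t-F^c(s)\bigr).
\end{equation}

Apply $h$ to the times of all transitions of the run. Consider a test at time $t$ on a clock last reset at time $s$. If $s$ and $t$ lie in the same interval $[n,n+1)$, then $t-s$ and $h(t)-h(s)$ are both zero or both in $(0,1)$. Otherwise $s\in P$, so $F^c(s)=s+c$ for all $c\le K$, and \eqref{eq:sign} shows that the outcome of the test is unchanged. Thus $\A$ accepts the trace $\omega^*$ with timestamps $h(\tau_i)$.

\emph{The choice of $F$.} Let $E$ be the set of reals congruent modulo $1$ to a pin or to a timestamp of $\omega$. Only finitely many residues occur. Let $3\eps$ be the least distance between distinct points of $E$.

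Suppose first that the guards of $G$ with positive constants are upper. Between consecutive pins $a<b$, let $F$ be the piecewise linear map through
\[
(a,\,a+1),\quad(b-\eps,\,a+1+\eps),\quad(b,\,b+1).
\]
Then $F(t)\le t+1$ everywhere, so $F^c(s)\le s+c$. By \eqref{eq:sign}, an upper guard that holds for a pair in $\omega^*$ holds for it in $\omega$. Guards with constant $0$ are unaffected by $h$. Hence $\omega\preceq\omega^*$.

Call an interval $(e,e+\eps]$ with $e\in E$ a \emph{shadow}. A shadow contains no timestamp of $\omega$, and it lies in $(a,b-\eps]$ for some consecutive pins $a<b$. The map $F$ sends $(a,b-\eps]$ onto the shadow $(a+1,a+1+\eps]$, so it sends every shadow into a shadow. All timestamps in the cell $(a,b)$ lie in $(a,b-\eps]$. For each $c\ge1$, the map $F^c$ therefore sends all of them into a single shadow.

For lower guards, take instead the middle point $(a+\eps,\,b+1-\eps)$ and the shadows $[e-\eps,e)$. Now $F(t)\ge t+1$, and the mirror image of the argument gives the same two conclusions. In both cases \eqref{eq:sign} yields:
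\begin{enumerate}
\item[($*$)] if $\tau_i$ and $\tau_{i'}$ lie in one cell and $j>i,i'$, then $\Delta_{i,j}(\omega^*)$ and $\Delta_{i',j}(\omega^*)$ compare alike with every integer $c\ge1$.
\end{enumerate}

\emph{The width.} Fix $g\in G^\pm$ and a position $x$. If the constant of $g$ is $0$, at most one $g$-window crosses $x$. Otherwise, consider two $g$-windows $(i,j)$ and $(i',j')$ of $\omega^*$ that cross $x$, say $i<i'\le x<j<j'$. If $\tau_i$ and $\tau_{i'}$ lay in one cell, then by ($*$) both $(i,j')$ and $(i',j)$ would satisfy $g$. The first contradicts maximality if $g$ is upper, and the second contradicts minimality if $g$ is lower. So the windows that cross $x$ start in different cells.

Each such window $(i,j)$ has $\Delta_{i,x}(\omega^*)\le K$. For upper $g$ this is clear. For lower $g$, either $i=x$ or the smaller pair $(i,x)$ fails $g$. As $h$ preserves integer parts, $\tau_i$ lies in one of $K+1$ intervals $[n,n+1)$ determined by $x$. These contain at most $m$ cells.
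\end{proof}

\subsection{Phase 2: Encoding}

For a vocabulary $G$ and $m\ge1$, we define a $G$-automaton $\mathcal{Q}_{G,m}$ that reads marked words with delays. For each $g$ it has $m$ clocks and counts the pending $g$-marked pairs. It resets clock number $r\bmod m$ at the $r$th $\opn_g$, and tests that clock against $g$ at the $r$th $\cls_g$. With overlap at most $m$, pair $r$ closes no later than pair $r+m$ opens, so no clock is reused too early. The automaton accepts exactly when the word is well formed, has overlap at most $m$, and every $g$-marked pair satisfies $g$.

On such words the relation `$(i,j)$ is a $g$-marked pair' is definable in MSO. Indeed, $j$ is the first $\cls_g$ after $i$ whose rank agrees modulo $m$ with that of the $\opn_g$ at $i$.

\begin{lemma}[Encoding]\label{lem:encode}
Let $\A$ be a timed automaton, possibly with silent transitions. The set $C_m$ of codes of the traces in $L(\A)$ of width at most $m$ is effectively regular.
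\end{lemma}
\begin{proof}
Take the product of $\A$ with $\mathcal{Q}_{G^\pm,m}$ and with a finite automaton for the following MSO condition. For each upper $g\in G^\pm$, every pair $i<j$ is contained in a $g$-marked pair or contains a $\neg g$-marked pair.

The code of a trace for $G^\pm$ passes these checks if the trace has width at most $m$. Conversely, suppose that a marking passes them. A pair inside a $g$-marked pair satisfies $g$, a pair containing a $\neg g$-marked pair fails $g$, and there are no other pairs. Since no two marked pairs of one guard are nested, the marked pairs are exactly the windows. So the product accepts exactly the traces of $L(\A)$ of width at most $m$, each with its code for $G^\pm$. Erase the delays and the features outside $G$.
\end{proof}

\subsection{Phase 3: Selecting the Critical Codes}

\begin{lemma}[Selection]\label{lem:select}
If $G$ is one-sided and $\A$ is a timed automaton, possibly with silent transitions, then $\Crit_G(L(\A))$ is effectively regular.
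\end{lemma}
\begin{proof}
Scale time so that all constants are integers, and take $m$ from Lemma~\ref{lem:warp}. A critical trace $\omega$ has the same code as $\omega^*$, so this code is a maximal element of $C_m$. If $\omega\in L(\A)$ is not critical, then $\omega\prec\nu\preceq\nu^*$ for some $\nu\in L(\A)$, and the code of $\nu^*$ is in $C_m$. Hence the critical codes are exactly the maximal elements of $C_m$.

For codes $z$ and $z'$ with the same letters, $z\preceq z'$ says that each $g$-marked pair of $z'$ is contained in (for upper $g$) or contains (for lower $g$) a $g$-marked pair of $z$. This is an MSO property of the two markings. Maximality in $C_m$ is expressed by quantifying over the second marking.
\end{proof}

\subsection{Phase 4: Decoding}

Let $H$ be a DFA over marked words, with $|H|$ states. The $G$-automaton $\Dec(H)$ guesses a marking of its input and runs $H$ and $\mathcal{Q}_{G,|H|}$ on it.

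\begin{lemma}[Decoding]\label{lem:decode}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $H$ accepts a well-formed word of overlap greater than $|H|$, then deleting a suitable factor gives an accepted word that is not well formed.
\item If $H$ accepts $\Crit_G(L)$, then $\Dec(H)$ accepts $\Env_G(L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The excess of $\opn_g$ over $\cls_g$ changes by at most one per position. For some $g$ it thus takes more than $|H|$ values on the prefixes of the word. Two prefixes with different excess lead to the same state. Delete the factor between them.

(b) Codes are well formed, so by (a) every critical code has overlap at most $|H|$. Hence $\Dec(H)$ accepts $\nu$ exactly if there is a critical $\omega$ with $\mu(\omega)=\mu(\nu)$ whose $g$-windows all satisfy $g$ in $\nu$, for each $g\in G$. This means that $\nu\preceq\omega$. Finally, every member of $L$ lies below a critical one.
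\end{proof}

\section{Theoretical Analysis}\label{sec:theory}

We now assemble the phases, pass from the pivot order to closure under shortening, and determine where the results stop.

\subsection{From Finite Samples to Languages}

\begin{theorem}[Lossless Untiming]\label{thm:main}
Let $G$ be a one-sided vocabulary. For every timed language $L$, the following are equivalent:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\Env_G(L)$ is accepted by a timed automaton, possibly with silent transitions;
\item $\Crit_G(L)$ is regular;
\item $\Env_G(L)$ is accepted by a $G$-automaton.
\end{enumerate}
If $L$ itself is given by a timed automaton, possibly with silent transitions, then all three hold, and the automata in (ii) and (iii) are computable. In that case $\Env_G(L)$ is the least $G$-automaton language containing $L$.
\end{theorem}
\begin{proof}
The languages $L$ and $\Env_G(L)$ have the same maximal classes, and hence the same critical codes. So Lemma~\ref{lem:select} gives (ii), effectively, from an automaton for either language. Lemma~\ref{lem:decode} leads from (ii) to (iii), which implies (i). The last claim follows from Lemma~\ref{lem:finite}.
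\end{proof}

The minimal DFA of $\Crit_G(L)$ is therefore a canonical form for the $G$-closed timed regular languages.

\begin{corollary}[Finite Samples Suffice]\label{cor:samples}
Let $G$ be a one-sided vocabulary, let $\A$ be a timed automaton, possibly with silent transitions, and let $N$ be a set of traces. The following are equivalent:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item for all finite $\Omega^+\subseteq L(\A)$ and $\Omega^-\subseteq N$, some $G$-automaton separates $\Omega^+$ from $\Omega^-$;
\item a single $G$-automaton separates $L(\A)$ from $N$.
\end{enumerate}
This is decidable if $N$ is given by a timed automaton. Moreover, $L(\A)$ is accepted by a $G$-automaton if and only if it is $G$-closed.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:finite}, (i) says that $\Env_G(L(\A))\cap N=\emptyset$. By Theorem~\ref{thm:main}, so does (ii), and the envelope has a computable $G$-automaton. Emptiness of a product of timed automata is decidable. For the last claim, let $N$ be the complement of $L(\A)$.
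\end{proof}

Deterministic timed automata and \textsf{MITPPL} formulae have effectively timed regular complements~\cite{AD94,MightyPPL}. One can thus decide whether such a specification has an equivalent $G$-automaton, and construct it.

The vocabulary in Corollary~\ref{cor:samples} is fixed, whereas pivots taken from long traces may involve very large constants. The next proposition shows that large integer constants add nothing.

\begin{proposition}[Large Constants]\label{prop:large}
If the constants of a timed automaton $\A$ lie in $\{0,\dots,K\}$, then $L(\A)$ has the same envelope for $\Up_\infty$ as for $\Up_K$, and the same for $\Lo_\infty$ as for $\Lo_K$.
\end{proposition}
\begin{proof}
Let $\nu\preceq_{\Up_K}\omega\in L(\A)$. We seek $\omega'\in L(\A)$ with $\nu\preceq_{\Up_\infty}\omega'$. An \emph{edge} $i\to j$ of weight $e\in\Z$ is a constraint $t_j-t_i\le e$ or $t_j-t_i<e$ on unknown timestamps. Forward edges are upper bounds and backward edges are lower bounds. Let $S_1$ contain the edges with $|e|\le K$ that hold in $\omega$, and let $S_2$ contain the backward edges that hold in $\nu$. Any solution of $S_1\cup S_2$ is a suitable $\omega'$.

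Only the strongest edge between two positions matters. If there is no solution, there is therefore a \emph{bad} cycle: one of negative weight, or of weight zero with a strict edge. Take one with the fewest edges. It is simple, and it is not a loop, since each edge holds in some trace. Its least vertex $i$ has a backward edge $k\to i$ of weight $e'$ and a forward edge $i\to j$ of weight $e\ge0$. We may assume $e'\le0$, because $t_i-t_k\le0$ is in $S_1$. The forward edge is in $S_1$, so $e\le K$ and it holds in $\nu$ too.

If $e'\ge-K$, the backward edge holds in $\omega$, since a lower bound with constant at most $K$ that holds in $\nu$ also holds in $\omega$. The composite $k\to j$ is then in $S_1$. If $e'<-K$, both edges hold in $\nu$. Their composite has negative weight, so it is backward and lies in $S_2$. Either way we get a shorter bad cycle, a contradiction.

For lower guards, let $S_2$ contain the forward edges that hold in $\nu$. Now $k\to i$ is in $S_1$ and holds in both traces. If $e\le K$, then $i\to j$ holds in $\omega$, and the composite is in $S_1$. If $e>K$, the composite holds in $\nu$ and has positive weight. It is in $S_2$ if it is forward, and otherwise can be replaced by the edge $t_j-t_k\le0$ of $S_1$. Again the cycle gets shorter.
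\end{proof}

Suppose, then, that every finite sample of $L(\A)$ is separated by some automaton with integer upper-bound guards. By Proposition~\ref{prop:large} and Theorem~\ref{thm:main}, one such automaton, with constants at most $K$, accepts $L(\A)$. This settles the question in Example~\ref{ex:intro}.

\subsection{The Preservation Theorem}

\begin{theorem}[Preservation]\label{thm:lyndon}
Let $L$ be timed regular and closed under shortening. Let $C$ be the set of positive constants that occur in \emph{every} timed automaton for $L$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The topological closure of $L$ is accepted by an automaton whose guards are all of the form ${\le}c$ with $c\in C\cup\{0\}$. It differs from $L$ by a null set.
\item If $L$ is open, it is accepted by an automaton whose guards are all of the form ${<}c$ with $c\in C$.
\end{enumerate}
If $L$ is instead closed under lengthening, then (a) holds with the guards ${\ge}c$ for $c\in C$, and (b) with the guards ${>}c$ for $c\in C\cup\{0\}$.
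\end{theorem}

\begin{proof}
Choose finitely many automata for $L$ whose common positive constants are exactly $C$. Let $D$ be the set of all their positive constants. A \emph{face} of an orthant is obtained by fixing which delays are zero and requiring the others to be positive. Call a trace \emph{generic} if no $\Delta_{i,j}$ lies in $D$.

\emph{Claim.} Let $\omega\in L$ and $\nu$ be generic traces in the same face. If $\Delta_{i,j}(\omega)<c$ implies $\Delta_{i,j}(\nu)<c$ for all $i<j$ and $c\in C$, then $\nu\in L$.

Consider the hyperplanes $\Delta_{i,j}=c$, for $c\in D$, within the face. Their equations have coefficients $0$ and $1$, so coinciding hyperplanes have the same constant. Perturb $\nu$ slightly within the face, without changing any comparison, so that the segment from $\omega$ to $\nu$ meets the hyperplanes one at a time. Let $\xi$ be a crossing point, on a hyperplane with constant $c$. For small $\eps$, the traces just before and just after $\xi$ compare with $D\cup\{0\}$ like $(1+\eps)\xi$ and $(1-\eps)\xi$, in some order.

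If $c\notin C$, one of the chosen automata does not use $c$ and cannot tell these two traces apart. If $c\in C$, the hypothesis forces the crossing to go from above $c$ to below it, and $(1-\eps)\xi$ is a shortening of $(1+\eps)\xi$. So membership in $L$ survives each crossing, which proves the claim.

(a) Let $G=\{{\le}c\mid c\in C\cup\{0\}\}$. In each orthant, $\Env_G(L)$ is a finite union of closed polyhedra, so it contains the closure of $L$. Conversely, let $\nu\preceq_G\omega\in L$. Every zero delay of $\omega$ is zero in $\nu$. For small $\eps>0$, the traces
\[
\omega_\eps=(1-\eps)\omega\in L,\qquad\nu_\eps=(1-\eps)\nu+\eps^2\omega
\]
are generic and lie in the face of $\omega$. For $c\in D$, a duration in either of them is below $c$ exactly if the original duration is at most $c$. The claim gives $\nu_\eps\in L$, so $\nu$ is in the closure of $L$. Thus the closure equals $\Env_G(L)$, and Theorem~\ref{thm:main} applies. Membership in $L$ is locally constant away from the hyperplanes $\Delta_{i,j}=c$ with $c\in D\cup\{0\}$, so the closure adds only a null set.

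(b) Let $G=\{{<}c\mid c\in C\}$ and $\nu\preceq_G\omega\in L$. Add a small $\eps>0$ to each of $d_2,\dots,d_\ell$ in both traces, obtaining $\omega^\eps$ and $\nu^\eps$. These are generic, lie in one face, and satisfy the same guards of $G$ as the originals. Openness gives $\omega^\eps\in L$, the claim gives $\nu^\eps\in L$, and shortening gives $\nu\in L$. So $L$ is $G$-closed, and Theorem~\ref{thm:main} applies.

For lengthening, the claim holds with $>$ in place of $<$, and the two perturbations exchange roles. In (a), lengthening gives $\omega^\eps\in L$, and the claim gives $\nu^\eps\in L$. In (b), use $(1-\eps)\omega+\eps^2\nu$ and $(1-\eps)\nu$, which lie in the face of $\nu$. The first is in $L$ by openness, the second by the claim, and then $\nu\in L$ by lengthening.
\end{proof}

The theorem also gives a meaning to `the timing constants' of a monotone system. If $L$ is closed and closed under shortening, the constants in $C$ are both necessary and sufficient. They can be computed from any automaton for $L$. Let $C_0$ be its set of positive constants, and put $G_{C'}=\{{\le}c\mid c\in C'\cup\{0\}\}$ for $C'\subseteq C_0$. Then $C$ is the least $C'$ with $\Env_{G_{C'}}(L)=L$. Both sides are $G_{C_0}$-closed, so it suffices to compare their canonical forms.

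\begin{example}[The Null Set Is Needed]\label{ex:boundary}
Let $L$ consist of the traces with letters $a^5$ such that $\Delta_{1,3}\le1$, $\Delta_{3,5}\le1$, and $\Delta_{2,4}>1$ whenever both bounds are attained. It is timed regular. It is closed under shortening, since a proper shortening makes one of the two bounds strict. Take an irrational $t\in(0,1)$. The trace $\omega$ with timestamps $0,t,1,1+t+\eps,2$ is in $L$, and the trace $\nu$ with timestamps $0,t,1,1+t-\eps,2$ is not. For every vocabulary of upper guards, $\nu\preceq\omega$ once $\eps$ is small. So no automaton with upper guards accepts exactly $L$.
\end{example}

\subsection{Limits}\label{sec:limits}

We use the following standard invariance of runs (cf.~\cite{CLP20}).

\begin{lemma}[Suffix Deformation]\label{lem:suffix}
Let the constants of a timed automaton be multiples of $\delta>0$, and fix an accepting run and a time $T$ after the first event. Let $\theta$ be an increasing bijection of $\R$ with $\theta(t+\delta)=\theta(t)+\delta$. Suppose that $\theta$ fixes $T$ and, for each clock, its last reset time before $T$. Then applying $\theta$ to all timestamps from $T$ onwards gives an accepted trace.
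\end{lemma}
\begin{proof}
A clock value $t-s$ tested at a time $t\ge T$ becomes $\theta(t)-\theta(s)$. The two values compare alike with every multiple of $\delta$.
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $G$ be a vocabulary. Every timed regular language is contained in a least $G$-automaton language if and only if $G$ is one-sided.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{thm:main}. For the other, scale time so that the constants of $G$ are integers. Let $G$ contain an upper guard with constant $a>0$ and a lower guard with constant $b>0$. Let $L$ consist of the traces over $\{p,q,\bullet\}$ with strictly increasing timestamps in which the $p$'s and $q$'s form a word in $(pq)^*$, and each $q$ comes exactly $1/2$ after the preceding $p$. By Lemma~\ref{lem:finite}, a least $G$-automaton language containing $L$ would equal $\Env_G(L)$. Suppose that a $G$-automaton $\B$ with $k$ clocks accepts this envelope.

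Put $M=(k+1)ab$ and $T=(k+2)ab$. Choose disjoint intervals $J_r=(\alpha_r-2\eta,\alpha_r+2\eta)\subseteq(0,1/2)$ for $1\le r\le k+1$, and let $s_r=rab+\alpha_r$. We build a trace $\omega\in L$. It has a $\bullet$ at time $0$ and the following events for each $r$:
\begin{itemize}[leftmargin=*]
\item A $p$ at each of $s_r$ and $s_r+M$, followed by a $q$ after $1/2$. The first pair precedes $T$ and the second follows it.
\item A $\bullet$ at $s_r+ja+u_j$ for $0\le j<M/a$. The offsets $u_j$ increase strictly within $(0,\eta/2)$ before $T$, and increase strictly within $(-\eta/2,0)$ after $T$. These events and the second $p$ form the \emph{$a$-chain}.
\item A $\bullet$ at $s_r+1/2+jb+v_j$ for $0<j<M/b$. The offsets $v_j$ decrease strictly within $(-\eta/2,0)$ before $T$, and decrease strictly within $(0,\eta/2)$ after $T$. These events and both $q$'s form the \emph{$b$-chain}.
\end{itemize}

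Fix an accepting run of $\B$ on $\omega$. For some $r$, none of the $k$ last reset times before $T$ lies in $J_r\cup(J_r+1/2)$ modulo $1$. Choose $\theta$, commuting with the unit shift, that is the identity outside these two intervals modulo $1$. Let it translate $[\alpha_r-\eta/2,\alpha_r]$ by $\eta$ and $[\alpha_r,\alpha_r+\eta/2]+1/2$ by $-\eta$. By Lemma~\ref{lem:suffix}, $\B$ accepts the deformed trace $\nu$. Hence $\nu\preceq_G\omega'$ for some $\omega'\in L$.

In $\nu$ the offsets increase along the whole $a$-chain of $r$, and decrease along the whole $b$-chain. So each step of the $a$-chain is longer than $a$ and fails the upper guard, and each step of the $b$-chain is shorter than $b$ and fails the lower guard. These guards must fail in $\omega'$ too. The $a$-chain starts strictly after the first $p$, so in $\omega'$ the two $p$'s are more than $M$ apart, while the two $q$'s are at most $M$ apart. But these distances are equal in every member of $L$.
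\end{proof}

The class of one-sided automata is not contained in the deterministic ones.

\begin{proposition}[Nondeterminism Is Essential]\label{prop:nondet}
There is a two-clock automaton, with ${\le}1$ as its only guard, whose language has no timed regular complement. This language is therefore neither deterministic nor definable in \textsf{MITPPL}.
\end{proposition}
\begin{proof}
The automaton $\B$ reads a sequence of \emph{rounds} from $\{a,\bar a\}^+\{b,\bar b\}^+$. It guesses a round, and there resets $x$ at an $\bar a$ and $y$ at a $\bar b$. In each later round it picks one letter from $\{a,\bar a\}$, tests $x\le1$ and resets $x$, and does the same with $y$ for $\{b,\bar b\}$. It accepts once both picks of one such round are barred.

Suppose that $\A$ accepts the complement, has $k$ clocks, and has constants that are multiples of $\delta=1/N$ for an integer $N$. Let $n=2k+2$, and choose
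\[
0<\alpha_1<\dots<\alpha_n<\beta_1<\dots<\beta_n<\delta.
\]
Take $n$ rounds, where round $t$ has its $a$-events at the times $t+\alpha_i$ and its $b$-events at the times $t+\beta_i$. Label the rounds $1,\dots,n$, with all odd labels before all even ones. In the round labelled $i$, bar only the events at $\alpha_i$ and $\beta_{n+1-i}$. The indices picked by $\B$ can never increase, so $\B$ rejects and $\A$ accepts.

Let $T$ be the integer between the odd-labelled and the even-labelled rounds. For some odd $i$, the interval $[\alpha_i,\alpha_{i+1}]$ contains, modulo $\delta$, none of the last reset times of $\A$ before $T$. Apply Lemma~\ref{lem:suffix} with a map $\theta$ that is the identity outside a small neighbourhood of this interval modulo $\delta$, and has $\theta(\alpha_{i+1})=\alpha_i$. Then $\A$ accepts the new trace, but so does $\B$. It starts in the round labelled $i$, moves from the $i$th to the $(i+1)$st $a$-event when it crosses $T$, and picks both barred events in the round labelled $i+1$.
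\end{proof}

Finally, the preservation theorem is a property of timed automata and does not hold inside the logic. Call a first-order sentence over positions \emph{positive} if it uses order and letters freely, and uses atoms `$(x,y)$ satisfies $g$' only for upper $g$ and under an even number of negations. This covers the \textsf{MITPPL} formulae whose timed modalities have intervals $[0,c]$ or $[0,c)$ and occur under an even number of negations.

\begin{proposition}[No Preservation Inside the Logic]
Some \textsf{MITPPL} formula defines a $\{{\le}1\}$-closed language that no positive sentence defines.
\end{proposition}
\begin{proof}
Kuperberg~\cite{Kup21} gives a first-order definable language $R$ of finite words over unary predicates $P_1,\dots,P_s$ with two properties. It is preserved when predicates are made true at more positions, and no first-order sentence defines it without negating a predicate.

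Read a trace with letters in $(ab_1\cdots ab_s)^+$ as a word with one position per block, where $P_i$ holds if the delay before $b_i$ is at most $1$. The traces that are read as members of $R$ form a $\{{\le}1\}$-closed language. By Kamp's theorem it is definable by an \textsf{LTL} formula over the letters and the feature `the next delay is at most $1$'.

Suppose that a positive sentence defines it, and let $N>1$ exceed all its constants. Consider the traces in which every delay before a $b_i$ is $0$ or $N$, and every delay before an $a$, except the first, is $N$. On these, a timing atom holds exactly of the pairs $ab_i$ in blocks where $P_i$ holds. Replacing positions by blocks gives a definition of $R$ without negated predicates, a contradiction. (The empty word can be added or removed without using any predicate.)
\end{proof}

\section{Learning with Untimed Tools}\label{sec:learning}

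In this section $G$ is $\Up_K$ or $\Lo_K$, with $K\ge1$, and is known to the learner. The target $L$ is a $G$-closed timed regular language, or equivalently the language of a $G$-automaton. To keep the alphabet small, we write each position of a marked word as its letter followed by $2|G|$ bits. Lemma~\ref{lem:decode} is unaffected. Let $n$ be the number of states of the minimal DFA for $\Crit_G(L)$ in this notation. Traces given to the learner have rational delays, and a hypothesis $\Dec(H)$ is represented by $H$.

A well-formed marked word $z$ prescribes which pairs satisfy which guards. By solving the resulting difference constraints, we can decide in polynomial time whether $z$ is a code, and if so find a trace $\omega_z$ with that code. It remains to tell whether this trace is critical.

\subsection{Testing for Criticality}

\begin{lemma}[Test Traces]\label{lem:tests}
From a trace $\omega$ of length $\ell$ one can compute, in time polynomial in $K$ and the size of $\omega$, a set $\Tests(\omega)$ of $O(K\ell^2)$ traces $\xi\succ\omega$ such that every $\nu\succ\omega$ satisfies $\nu\succeq\xi$ for one of them.
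\end{lemma}
\begin{proof}
Consider the signs of $\Delta_{i,j}-c$ for $i<j$ and $c\in\{0,\dots,K\}$. For $\Up_K$, the relation $\preceq$ is the componentwise order on these signs. For $\Lo_K$ it is the reverse order. Let $R$ be the set of traces with the same letters and signs as $\omega$. It is the relative interior of a polyhedron $\overline R$.

Call a pair \emph{tight} if its duration in $\omega$ lies in $\{0,\dots,K\}$, and consider the connected components of the graph of tight pairs. Consecutive members of a component form a tight pair, since their distance is an integer and some tight pair contains them. We form two kinds of candidates, and keep those that are traces strictly above $\omega$:
\begin{enumerate}[leftmargin=*]
\item for each $(i,j,c)$, a point in the relative interior of $\overline R\cap\{\Delta_{i,j}=c\}$ if this set is non-empty, found by linear programming;
\item for each position $j$, the result of moving $j$ and all later members of its component by $\eps$, forwards for $\Up_K$ and backwards for $\Lo_K$. Here $\eps>0$ is less than every non-zero $|\Delta_{i,i'}(\omega)-c|$.
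\end{enumerate}

Let $\nu\succ\omega$. Suppose first that every tight pair has the same duration in $\nu$. The segment from $\omega$ to $\nu$ then stays in the affine hull of $R$, and leaves $R$ at a point $\zeta$ of some facet of $\overline R$. Signs vary monotonically along a segment, so $\omega\preceq\zeta\preceq\nu$. Let $\xi$ be a candidate of the first kind for this facet. Each hyperplane $\Delta_{i,j}=c$ through $\xi$ has $\overline R$ on one side, so it contains the whole facet and hence $\zeta$. All other signs of $\xi$ are those of $\omega$. As $\xi\notin R$, we get $\omega\prec\xi\preceq\zeta\preceq\nu$.

Now suppose that some tight pair changes its duration, and let $G=\Up_K$. No tight pair is shorter in $\nu$, so the displacement $\tau_i(\nu)-\tau_i(\omega)$ is non-decreasing along each component. It increases strictly from some member of a component to the next member $j$. The candidate $\xi$ of the second kind for $j$ changes only the signs of the tight pairs that straddle this step, from $0$ to $+$. These pairs are also longer in $\nu$. So every sign of $\xi$ is that of $\omega$ or of $\nu$. In particular $\xi$ has non-negative delays, and $\omega\prec\xi\preceq\nu$. For $\Lo_K$ the displacement is non-increasing, and the signs change from $0$ to $-$.
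\end{proof}

Since $L$ is $G$-closed, a trace $\omega\in L$ is critical if and only if $\Tests(\omega)\cap L=\emptyset$.

\subsection{Passive and Active Learning}

\begin{theorem}[Exact Learning]\label{thm:learn}
Let $G$, $L$ and $n$ be as above.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There is a passive learner that makes one call to RPNI and runs in time polynomial in $K$ and the size of the sample. For each $L$ there is a sample, of size polynomial in $n$, $K$ and $|\Sigma|$, such that on every correctly labelled sample containing it the learner returns an $H$ with $L(\Dec(H))=L$.
\item There is an active learner that finds such an $H$ with at most $n$ equivalence queries. Its number of membership queries is polynomial in $n$, $K$, $|\Sigma|$ and the length of the longest counterexample. Its time is polynomial in $n$, $K$, $|\Sigma|$ and the size of the counterexamples, provided each negative counterexample comes with an accepting run of the hypothesis.
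\end{enumerate}
\end{theorem}

\begin{proof}
(a) Given $(\Omega^+,\Omega^-)$, let $S^+$ contain the code of each $\omega\in\Omega^+$ such that every $\xi\in\Tests(\omega)$ satisfies $\xi\succeq\omega^-$ for some $\omega^-\in\Omega^-$. Next, consider the words $z$ formed by a prefix of a word in $S^+$ followed by a suffix of a word in $S^+$. Put $z$ into $S^-$ if one of the following holds:
\begin{itemize}[leftmargin=*]
\item $z$ is not a code;
\item $\omega_z\succeq\omega^-$ for some $\omega^-\in\Omega^-$;
\item $\omega_z\prec\omega^+$ for some $\omega^+\in\Omega^+$.
\end{itemize}
Return the output of RPNI on $(S^+,S^-)$.

A trace above a negative trace is not in $L$. Hence $(S^+,S^-)$ is always correctly labelled for $\Crit_G(L)$. Now take the characteristic sample of RPNI for $\Crit_G(L)$. For each code $z$ in it, put $\omega_z$ and all of $\Tests(\omega_z)$ into a timed sample, with their true labels. This sample has polynomial size.

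Suppose that the input contains it. Each positive $z$ then enters $S^+$. Each negative $z$ is a prefix followed by a suffix of positive words. Moreover, either it is not a code, or $\omega_z\in\Omega^-$, or one of its test traces is in $\Omega^+$. So it enters $S^-$. Thus RPNI returns a DFA for $\Crit_G(L)$, and Lemma~\ref{lem:decode} applies.

(b) Run $L^*$ with target $\Crit_G(L)$. A membership query on $z$ is answered `no' if $z$ is not a code, and otherwise by timed queries on $\omega_z$ and $\Tests(\omega_z)$. For an equivalence query on $H$, submit $\Dec(H)$, and stop if it is correct. Otherwise we turn the timed counterexample into an untimed one.

If the counterexample $\nu$ is accepted by $\Dec(H)$ but is not in $L$, take the marking $z$ guessed by an accepting run. If no run is supplied, find one by exhaustive search, which needs no queries. The word $z$ is accepted by $H$. It is not a critical code, since that would give $\nu\preceq\omega_z\in L$.

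If the counterexample $\nu$ is in $L$ but is rejected, repeatedly replace the current trace by a member of its test set that lies in $L$. At each step we recompute the trace from its code, which keeps its size polynomial. Every step advances one of $O(K\ell^2)$ signs. After $O(K\ell^2)$ steps we reach a critical trace above $\nu$, with code $z$, say. If $H$ rejects $z$, then $z$ is a counterexample. If $H$ accepts $z$, then $z$ has overlap greater than $|H|$, because $\Dec(H)$ rejects $\nu$. Lemma~\ref{lem:decode}(a) then gives an accepted word that is not a code.

In all cases $L^*$ receives a correct counterexample of length $O(K\ell)$. The process stops at the latest when $H$ accepts $\Crit_G(L)$.
\end{proof}

Two limitations should be noted. The parameter $n$ can be exponentially larger than the smallest nondeterministic automaton for $L$, as is already the case without clocks. Also, on a sample that does not contain the characteristic one, the passive learner is not guaranteed to return a consistent hypothesis.

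\section{Related Work}\label{sec:related}

\subsection{Learning Timed Specifications}

\para{Passive learning}
Pivots, and the use of timed features to reach an untimed learner, come from Ho, Krishna and Madnani~\cite{HKM26}, who build on Waga's elementary languages~\cite{Waga23}. Verwer, de Weerdt and Witteveen~\cite{VWW11} study the identification of deterministic timed automata from characteristic samples.

\para{Active learning}
Query algorithms are known for event-recording automata~\cite{GJL10}, deterministic one-clock automata~\cite{DGS26} and deterministic automata with several clocks~\cite{Waga23}. Kinoshita and Waga~\cite{KW26} treat alternating real-time automata, whose guards refer only to the latest delay. The step in Theorem~\ref{thm:learn} that moves a positive example to an extremal one is borrowed from the classical algorithm for monotone DNF~\cite{Ang88}.

\subsection{Monotonicity and One-Sided Constraints}

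\para{Preservation theorems}
Lyndon~\cite{Lyn59} proved that monotone first-order properties have positive definitions. This fails on finite structures~\cite{AG87}, and even on finite words~\cite{Kup21}. For finite automata over an ordered alphabet, the monotone closure is obtained by guessing a smaller letter at each position. There is no such direct construction here, since the automaton would have to guess a second timing, which its clocks cannot measure.

\para{Unilateral guards}
Simulations based on the direction of guards underlie the abstractions of Behrmann et al.~\cite{BBLP06}. They are also central to the decision procedure of Krishna et al.~\cite{KMMP23} for \textsf{TPTL} with unilateral intervals. These works start from the syntax of guards and exploit the resulting monotonicity. We go from monotonicity to syntax. For unrestricted timed automata, silent transitions add expressive power~\cite{BPDG98} and constants cannot be minimised effectively~\cite{Tri06}.

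\subsection{Techniques}

The map $h$ in Lemma~\ref{lem:warp} is the classical solution of Abel's equation $h\circ F=h+1$. Changes of time scale are used by Hirshfeld and Rabinovich~\cite{HR05} to eliminate the metric from timer formulae, and maps that commute with the unit shift are used by Clemente, Lasota and Pi\'orkowski~\cite{CLP20}. Checking constraints of bounded overlap with clocks and MSO follows the approach of Wilke~\cite{Wil94}. Proposition~\ref{prop:large} is a variant of results on extremal alcoves in Catalan arrangements~\cite{AT06}, and the order in Lemma~\ref{lem:tests} is an affine analogue of the facial weak order~\cite{DHMP22}.

\para{Comparison to our approach}
The method of~\cite{HKM26} handles guards of both directions and outputs a formula that fits the given sample. Ours is restricted to one-sided guards and outputs an automaton, but it uses fixed features and recovers the whole language. We are not aware of an earlier preservation theorem under shortening for timed automata, or of an earlier learning algorithm for their one-sided subclass.

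\section{Conclusion and Future Work}\label{sec:conclusion}

Over finite words, a timed regular language that is closed under a one-sided pivot order is determined by a regular language of critical codes. This gives a preservation theorem for timed automata, computable least over-approximations, and exact learning with untimed tools. Among finite vocabularies, least over-approximations always exist precisely for the one-sided ones.

Several questions remain. Theorem~\ref{thm:main} supplies a target for learning from positive traces alone, but not an algorithm that finds it from such traces. The construction needs only $O(|G|kK^2)$ clocks for $k\ge1$, while Section~\ref{sec:example} shows that $K$ clocks may be necessary when $k=1$; the exact growth is open. It would also be useful to remove the pseudo-polynomial dependence on $K$ from the learners, and to extend the results to infinite words.

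\end{document}
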